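\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\obs}{\mathcal{I}'}
\newcommand{\Bi}{\mathrm{Bi}}

\title{The One That Gets Away: A Short Proof that the Jordan Cover
Locates Multiple Diffusion Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Zhu, Chen and Ying that their
Optimal-Jordan-Cover (OJC) algorithm recovers all sources of a heterogeneous
susceptible-infected-recovered (SIR) diffusion on the Erd\H{o}s--R\'enyi (ER)
random graph from a partial snapshot. We give a proof of about one page. Given a
wrong guess of the sources, we start at a source that it misses and follow the
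infection, moving farther from the guess at every step, until we reach an
observed node that the guess cannot cover. The only probabilistic tool is the
Chernoff bound. The proof also extends the admissible infection duration from
$(\frac23-\epsilon)\frac{\log n}{\log\mu}$ to
$(1-\epsilon)\frac{\log n}{\log\mu}$, where $n$ is the network size and $\mu$ is
the average degree, and it allows any placement of the sources. Like the original
proof, it needs a sufficiently large constant in the logarithmic degree
condition. Our constant is smaller, and a separate example shows that the theorem
is false if the constant is unrestricted.
\end{abstract}

\section{Introduction}

In diffusion source localization, one sees the state of a network some time after
an epidemic has started and asks where it began. The question arises whenever a
disease, a computer virus or a rumor has to be traced to its origin.

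Its mathematical study was initiated by Shah and Zaman \cite{SZ}, and most
guarantees concern trees. Zhu, Chen and Ying \cite{ZCY} obtained one for the ER
random graph, with several sources, a partial snapshot and heterogeneous
diffusion. Their main theorem \cite[Theorem 2]{ZCY} says that OJC returns exactly
the set of sources with probability tending to one. Its proof grows a
breadth-first-search (BFS) tree from a source and shows that the edges outside the
tree, called collision edges, create too few shortcuts. This takes six events,
five lemmas and four further lemmas from \cite{ZY}.

The proof in this paper differs in two respects.
\begin{itemize}
\item \emph{One path instead of a count:} A wrong guess is refuted by a single
observed node that is too far from it. We reach such a node greedily. We need no
lower bound on the size of the infection and no count of collision edges.
\item \emph{One deleted node instead of a BFS tree:} To take a step from a node
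$v$, we only need to know distances in the graph with $v$ deleted. These are
independent of the edges at $v$, so the number of forbidden steps is binomial.
\end{itemize}

Our results are as follows.
\begin{itemize}
\item[(1)] We prove the theorem of \cite{ZCY} under weaker conditions than are
used there (Theorem~\ref{thm:main}). The constant $\frac23$ in the bound on the
duration becomes $1$, which is best possible. The complete proof consists of
Section~\ref{sec:main} and Appendix~\ref{app:events}.
\item[(2)] The degree condition in \cite{ZCY} is stated as $\Omega(\log n)$, and
the proof there takes the hidden constant to be large. We show that this reading
is forced, even for one fixed source (Theorem~\ref{thm:constant}). This example
plays no part in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related Work}

Zhu and Ying \cite{ZYtree} introduced the Jordan infection center as a source
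estimator on trees, and Luo, Tay and Leng \cite{LTL} studied it for other
diffusion models and for several sources. Berenbrink et al.\ \cite{BHKKR} found
detection thresholds on trees, which carry over to sparse random graphs while the
infected region is a tree. The closest works to ours are \cite{ZCY} and its
single-source predecessor \cite{ZY}. Both count collision edges and both stop at
$\frac23$. We know of no other proof of their guarantees. The easier half of our
proof, that candidate selection preserves the infection paths, follows
\cite{ZCY}.

The greedy step is borrowed from the game of cops and robbers. Aigner and Fromme
\cite{AF} observed that the robber can always escape if each cop threatens only a
few of his neighbors. Strategies of this kind were developed for random graphs by
Bollob\'as, Kun and Leader \cite{BKL} and by {\L}uczak and Pra{\l}at \cite{LP}.
The strategy of \cite{LP}, as adapted in \cite{BBKP}, also measures distances with
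the robber's node deleted. What we add is the observation that exact source
localization reduces to such an escape, with the guessed sources as stationary
cops.

\section{Problem Formulation}

We use the model of \cite{ZCY}. The network $g$ is an ER random graph with $n$
nodes and wiring probability $p$, and $\mu=np$. We write $d$ for the hop-distance
in $g$, and $d(v,\cW)=\min_{w\in\cW}d(v,w)$. Logarithms are natural, and
``w.h.p.''\ means with probability tending to one as $n\to\infty$.

At time $0$ the infected nodes form a set $\cS$ of $m$ sources, where $m$ is a
constant. The set $\cS$ may be fixed, random, or chosen after seeing $g$. In each
time slot $1,2,\dots$, an infected node $v$ infects each susceptible neighbor $u$
with probability $q_{vu}$ and then recovers with probability $r_v$. A node makes
its first attempts in the slot after its own infection. Thus $r_v\equiv0$ gives
the susceptible-infected (SI) model and $r_v\equiv1$ gives the
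independent-cascade (IC) model. As in \cite{ZCY}, a node that has recovered is
still referred to as infected.

After slot $t$, each infected node $u$ reports with probability $\theta_u$, and
$\obs$ is the set of nodes that report. All attempts, recoveries and reports are
independent. Let $q>0$ and $\theta>0$ be lower bounds on all $q_{vu}$ and all
$\theta_u$, respectively. They may depend on $n$. The task is to recover $\cS$
from $g$, $\obs$ and $m$.

\section{The Algorithm}

OJC \cite{ZCY} takes a positive integer threshold $Y$ and has two steps.
\begin{itemize}
\item \textbf{Step 1: Candidate Selection.} Let $\cK$ consist of the nodes with at
least $Y$ neighbors in $\obs$, and let $g'$ be the subgraph induced by
$\cK\cup\obs$. Choose a uniformly random representative of each component of $g'$,
and a uniformly random root among the representatives. Obtain $g^-$ by adding to
$g'$ a shortest path of $g$ from the root to each other representative.
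\item \textbf{Step 2: Jordan Cover.} Among the sets $\cW\subseteq\cK$ of size $m$,
return one that minimizes the infection eccentricity
\[
e(\cW)=\max_{u\in\obs}\ \min_{w\in\cW}\ d_{g^-}(u,w).
\]
\end{itemize}
The rule for breaking ties will not matter.

\section{Asymptotic Analysis of OJC}

\subsection{Exact detection on the ER random graph}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\gamma=\limsup_{n\to\infty}\frac{Y}{\mu q\theta}$, and assume that
\begin{itemize}
\item[(c1):] $\mu q\theta\ge C\log n$ for a constant $C>2/(1-\gamma)^2$,
\item[(c2):] $\gamma<1$ and $\liminf_{n\to\infty}\frac{Y}{\mu q\theta}>0$, and
\item[(c3):] $t\ge1$ and $\limsup_{n\to\infty}\frac{t\log\mu}{\log n}<1$.
\end{itemize}
Then w.h.p.\ $\cS$ is the unique minimizer in Step 2, so OJC identifies all $m$
sources.
\end{thm}

\begin{proof}
Take independent uniform variables $U_{vu}$ and $U_u$ on $[0,1]$, one for each
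ordered pair of nodes and one for each node, independent of $g$ and $\cS$. Let the
first attempt of $v$ on $u$, if it is made, succeed exactly when
$U_{vu}\le q_{vu}$. Let $u$, if it is infected, report exactly when
$U_u\le\theta_u$. Later attempts and recoveries use separate randomness. We need
two definitions.
\begin{itemize}
\item A \emph{witness} of $v$ is a neighbor $u$ of $v$ with $U_{vu}\le q$ and
$U_u\le\theta$. Denote by $\Psi(v)$ the set of witnesses of $v$.
\item For $w\ne v$, denote by $B_v(w)$ the set of nodes within $t$ hops of $w$ in
the graph $g-v$ obtained by deleting $v$.
\end{itemize}
A witness of $v$ is infected by the first attempt of $v$, unless it has been
infected already. Hence
\begin{equation}\label{eq:witness}
\text{if $v$ is infected by time $k<t$, its witnesses are infected by time $k+1$
and lie in $\obs$.}
\end{equation}
Consider the following events.
\begin{itemize}
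\item \textbf{Every node has many witnesses.}
$E_1=\{\,|\Psi(v)|>Y\text{ for all }v\,\}$.
\item \textbf{Few of them are close to any other node.}
$E_2=\{\,|\Psi(v)\cap B_v(w)|\le Y/m\text{ for all }v\ne w\,\}$.
\end{itemize}
Both occur w.h.p.\ by the Chernoff bound (Lemma~\ref{lem:events} in
Appendix~\ref{app:events}). Assume that they occur. The rest of the proof is
deterministic.

\medskip\noindent
\textbf{(a) $\cS\subseteq\cK$ and $e(\cS)\le t$.}
By \eqref{eq:witness} and $E_1$, every node infected by time $t-1$ lies in $\cK$.
This includes the sources. Each $u\in\obs$ was infected along a path of at most
$t$ hops from a source, and the nodes before $u$ on this path were infected by
time $t-1$. So the path lies in $g'\subseteq g^-$.

\medskip\noindent
\textbf{(b) $e(\cW)>t$ for every other set $\cW\subseteq\cK$ of size $m$.}
We construct nodes $v_0,\dots,v_t$, each a witness of the one before, such that
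\[
d(v_k,\cW)>k .
\]
Let $v_0$ be a source outside $\cW$. Suppose that $v=v_k$ has been found and
$k<t$. In particular $v\notin\cW$. By $E_2$, the $m$ sets $B_v(w)$ with $w\in\cW$
together contain at most $Y$ witnesses of $v$. By $E_1$, some witness $u$ lies in
none of them.

Suppose a path of at most $k+1\le t$ hops led from some $w\in\cW$ to $u$. Since
$u\notin B_v(w)$, the path would pass through $v$ before reaching $u$, giving
$d(v,w)\le k$. This is a contradiction, so we can take $v_{k+1}=u$.

By \eqref{eq:witness} and induction, $v_k$ is infected by time $k$, and
$v_t\in\obs$. Distances in the subgraph $g^-$ are at least those in $g$, so
$e(\cW)\ge d(v_t,\cW)>t$.

\medskip
Together, (a) and (b) prove the theorem.
\end{proof}

We now compare the conditions with those of \cite[Theorem 2]{ZCY}. Condition (c2)
is unchanged. Condition (c3) is weaker: \cite{ZCY} has $\frac23$ in place of $1$,
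and also requires $t=\omega(D)$, where $D$ bounds the distance between the
sources. Condition (c1) appears there as $\mu q\theta=\Omega(\log n)$, and the
constant is specified in the proof. That proof sets $Y=(1-\delta)^3\mu q\theta$
and, in its Lemma 4 (Appendix C), uses
\[
\mu q\theta>\frac{2}{\delta^2(1-\delta)^2}\log n .
\]
This implies our (c1), because $1-\gamma=1-(1-\delta)^3>\delta(1-\delta)$.
Finally, the inequality in $E_1$ is strict, so the proof applies equally if
candidates must have more than $Y$ neighbors in $\obs$.

\subsection{Impossibility results}

The constant $1$ in (c3) cannot be increased. By \cite[Theorem 3]{ZCY}, under the
SI or IC model with $q$ constant and $24\log n<q\mu=o(\sqrt n)$, w.h.p.\ every node
is infected once $t\ge\lceil\log n/\log(q\mu)\rceil+2$. No algorithm can then
locate uniformly random sources. For $\mu=n^{o(1)}$, this time is
$(1+o(1))\log n/\log\mu$.

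Nor can the constant in (c1) be arbitrary. If it is too small, Step 1 may discard
a node of an infection path and reconnect the nodes behind it by a detour.

\begin{thm}\label{thm:constant}
There is a homogeneous SI model with one fixed source, $q=1$, $\theta\to1$,
$\mu\sim\log n$, $Y\sim\mu/2$ and $t\sim\frac12\frac{\log n}{\log\mu}$, in which
OJC fails with probability at least $\frac16-o(1)$.
\end{thm}

These parameters satisfy every condition of \cite[Theorem 2]{ZCY} if
$\Omega(\log n)$ is allowed to hide any positive constant. The proof is in
Appendix~\ref{app:constant}.

\section{Conclusions}

OJC succeeds because every node has many witnesses and no other node is close to
more than a few of them, except through that node itself. The infection therefore
outruns every wrong guess. This gives the theorem of Zhu, Chen and Ying without
any analysis of collision edges, and for constant $q$ and $\mu=n^{o(1)}$ it closes
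the first-order gap between their positive and negative results.

\appendix

\section{Proof of $E_1$ and $E_2$}\label{app:events}

We use the Chernoff bounds \cite[Theorem 2.1]{JLR}: if $Z$ is binomial with mean
$a$, then
\[
\Pr(Z\le b)\le\exp\Bigl(-\frac{(a-b)^2}{2a}\Bigr)\quad(0\le b\le a),
\qquad
\Pr(Z\ge b)\le\Bigl(\frac{\mathrm{e}a}{b}\Bigr)^{b}\quad(b>0).
\]

\begin{lemma}\label{lem:events}
Under (c1)--(c3), the events $E_1$ and $E_2$ occur w.h.p.
\end{lemma}

\begin{proof}
Fix $v$. The events $\{u\in\Psi(v)\}$ for $u\ne v$ have probability $pq\theta$,
and they are independent of each other and of $g-v$.

Thus $|\Psi(v)|$ is $\Bi(n-1,pq\theta)$, and (c1) and (c2) give
\[
\Pr(|\Psi(v)|\le Y)\le
\exp\Bigl(-\frac{(1-\gamma)^2-o(1)}{2}\,\mu q\theta\Bigr)=o(1/n).
\]
A union bound over $v$ proves the claim for $E_1$.

Since $\mu\ge2\log n$, the probability that some degree exceeds $4\mu$ is at most
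$n(\mathrm{e}/4)^{4\mu}=o(1)$. So by (c3) there is a constant $\epsilon>0$ such
that w.h.p.
\[
|B_v(w)|\le(4\mu+1)^t=\mu^{(1+o(1))t}\le n^{1-\epsilon}
\qquad\text{for all }v\ne w .
\]
Now fix $v\ne w$ and condition only on $g-v$, which determines $B_v(w)$. If
$|B_v(w)|\le n^{1-\epsilon}$, then $|\Psi(v)\cap B_v(w)|$ is binomial with mean at
most $n^{-\epsilon}\mu q\theta$. It exceeds $Y/m$ with probability at most
\[
\Bigl(\frac{\mathrm{e}m\,\mu q\theta}{Y}\,n^{-\epsilon}\Bigr)^{Y/m}=o(n^{-2}),
\]
because $\mu q\theta/Y$ is bounded and $Y\to\infty$. A union bound over $v$ and
$w$ proves the claim for $E_2$.
\end{proof}

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Let $s$ be the
source, and set
\[
t=\Bigl\lceil\frac{\log n}{2\log\log n}\Bigr\rceil,\quad
\mu=n^{1/(2t-3/2)},\quad Y=\lceil\mu/2\rceil,\quad
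\beta=\Pr(\Bi(n,p)\le Y-2),\quad \eta=\frac1{2\beta\mu^{t-1}} .
\]
Then $\mu\sim\log n$ and $\mu^t=n^{1/2+o(1)}$. Stirling's formula gives
$\beta=n^{-(1-\log2)/2+o(1)}$, so $\eta\le n^{-1/3}$ for large $n$. Take all
$q_{vu}=1$ and all $\theta_u=1-\eta$. The infected nodes are those within $t$ hops
of $s$. Call $u$ \emph{silent} if $U_u>1-\eta$, and \emph{weak} if it is silent
and has degree less than $Y$.

\paragraph{Growth of neighborhoods.}
Consider an ER graph with $n-O(n^{0.6})$ nodes and wiring probability $p$. W.h.p.\
the BFS levels $k\le t$ from a given node have sizes $(1+o(1))\mu^k$. Indeed, if
the earlier levels have these sizes, the size of level $k$ is binomial with mean
$(1+O(n^{-1/3}))\mu$ times that of level $k-1$. By Chebyshev's inequality, its
relative deviation exceeds $\mu^{-k/3}$ with probability $O(\mu^{-k/3})$, and all
these errors sum to $o(1)$.

It follows that two given nodes are w.h.p.\ within $2t-1$ hops. To see this, grow
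$t-1$ levels from the first node, which w.h.p.\ miss the second, and then $t-1$
levels from the second among the remaining nodes. The two last levels are joined
by an edge except with probability
$(1-p)^{(1+o(1))\mu^{2t-2}}=\exp(-(1+o(1))\sqrt\mu)$.

\paragraph{One weak node.}
Let $P$ be a possible path of $t-1$ hops from $s$ to a node $y$, and let $X$ be a
set of nodes off $P$ with $2\le|X|\le Y-2$. Let $A(P,X)$ be the event that
$P\subseteq g$, that $y$ is silent, and that the neighbors of $y$ are exactly its
predecessor on $P$ and the nodes of $X$. Then
\begin{equation}\label{eq:sum}
\sum_{P,X}\Pr(A(P,X))
\sim\mu^{t-1}\eta\sum_{k=2}^{Y-2}\binom{n-t}{k}p^k(1-p)^{n-2-k}
\sim\mu^{t-1}\eta\beta=\frac12 .
\end{equation}
Condition on $A(P,X)$. All estimates below are uniform in $P$ and $X$. Let $T$ be
the tree formed by $P$ and the edges from $y$ to $X$. It has $O(\mu)$ nodes. The
pairs that are not edges of $P$ and do not contain $y$ are still independent edges
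with probability $p$. Call a path \emph{free} if it uses only such edges and has
no inner node in $T$. The expected number of free paths of length $r$ is at most
$\mu^r$ from a given node, and at most $\mu^r/n$ between two given nodes. As in
Appendix~\ref{app:events}, w.h.p.\ all degrees are at most $5\mu$, so at most
$n^{1/2+o(1)}$ nodes are infected. We claim four properties.

\begin{itemize}
\item[(i)] \emph{W.h.p.\ no free path of length at most $t+1$ joins two nodes of
$T$.} The expected number is $O(\mu^{t+3}/n)$. Consequently $P$ is the unique
shortest path from $s$ to $y$. Also, $y$ is the only infected neighbor of each
node of $X$, and the only common neighbor of any two of them.

\item[(ii)] \emph{With probability at least $\frac12-o(1)$, $y$ is the only weak
node within $t-1$ hops of $s$.} W.h.p.\ no other node of $T$ is silent. By (i), a
node off $T$ within $t-1$ hops of $s$ ends a free path of length $r\le t-1-i$
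from the node of $P$ at some distance $i$ from $s$. The expected number of such
paths with a weak end is at most
$(1+o(1))\eta\beta\sum_{i\ge0}\sum_{r=1}^{t-1-i}\mu^r=\frac12+o(1)$.

\item[(iii)] \emph{W.h.p.\ no silent infected node has a silent neighbor, and all
neighbors of $s$ are in $\cK$.} Given the degree bound, the first statement fails
with probability $O(\mu\eta)+n^{1/2+o(1)}\eta^2=o(1)$. For the second, the expected
number of neighbors of $s$ with degree below $Y$ is $O(\mu\beta)$, and w.h.p.\ no
node within two hops of $s$ is silent.

\item[(iv)] \emph{W.h.p.\ all nodes of $\cK$ are infected.} Reveal the infected
set by BFS. If it has at most $n^{0.6}$ nodes, a given node outside it has three
or more neighbors in it with probability at most $(n^{0.6}p)^3=o(1/n)$.
\end{itemize}

Suppose that (i)--(iv) hold. A silent node other than $y$ within $t-1$ hops of $s$
has at least $Y$ neighbors, all in $\obs$, so it lies in $\cK$. Thus $g'$ contains
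every node within $t-1$ hops of $s$ except $y$. Its components are the single
nodes of $X\subseteq\obs$ and one component $M$, all of whose nodes are within $t$
hops of $s$ in $g'$.

\paragraph{The detour.}
We claim that, outside an event of probability $o(1)$, all but an $o(1)$ fraction
of the pairs $(x,z)\in X\times M$ satisfy
\begin{equation}\label{eq:detour}
d(x,z)\le 2t-1\le d(y,z).
\end{equation}
Let $\Gamma$ be level $t$ of the BFS from $s$ in $g$ with the other nodes of $T$
deleted. W.h.p.\ $|\Gamma|\sim\mu^t$. Counting free paths as in (ii), w.h.p.\ only
$o(\mu^t)$ infected nodes lie outside $\Gamma$. W.h.p.\ only $o(\mu^t)$ nodes of
$\Gamma$ are silent. So it suffices to prove the claim with $\Gamma$ in place of
$M$.

After $P$ and the levels before $\Gamma$ are deleted, what remains is an
unrevealed ER graph on $n-O(n^{0.6})$ nodes that contains $X$ and $\Gamma$. Hence
each pair $(x,z)$ satisfies the left inequality w.h.p.

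For the right inequality, condition further on the presence of a given free path
$Q$ of length $t$ from $s$ to a node $z$ off $T$. In the tree $T\cup Q$, the nodes
$y$ and $z$ are $2t-1$ hops apart. As in (i), w.h.p.\ every excursion from this
tree has length greater than $t+1$. A shorter path from $y$ to $z$ must then
consist of $i\ge1$ tree edges, one excursion of length $r$, and $j\ge0$ tree
edges, with $i+r+j\le2t-2$. Given $i$ and $j$, the excursion has at most $\mu$
possible starts and one possible end. The expected number of such paths is at most
\[
\sum_{i,j,r}\mu^{r+1}/n=O(\mu^{2t-2}/n)=O(\mu^{-1/2}).
\]
Summing over $Q$, the expected number of $z\in\Gamma$ with $d(y,z)\le2t-2$ is
$o(\mu^t)$. Markov's inequality now gives the claim.

\paragraph{Failure of OJC.}
With probability $|X|/(|X|+1)\ge\frac23$, the root in Step 1 is a node $x\in X$.
Let $z$ be the representative of $M$, and suppose that \eqref{eq:detour} holds. A
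shortest path from $x$ to $z$ avoids $y$ and $X\setminus\{x\}$, since otherwise its
length would be at least $1+d(y,z)$. The other added paths are $x,y,x'$ for
$x'\in X\setminus\{x\}$. So every path of $g^-$ from $s$ to $X\setminus\{x\}$
passes through $x$.

Put $\ell=d_{g^-}(s,x)\ge t$. Then $e(\{s\})=\ell+2$. The node $c$ that follows
$s$ on a shortest path to $x$ in $g^-$ lies in $\cK$ by (iii), and
$e(\{c\})\le\max\{t+1,\ell+1\}<\ell+2$. Hence OJC does not return $s$.

Given $A(P,X)$, the probability that (i) and (ii) hold and OJC fails is therefore
at least $\frac12\cdot\frac23-o(1)$. Under (i) and (ii), the graph and the silent
nodes determine $P$ and $X$, so these events are disjoint for different pairs
$(P,X)$. By \eqref{eq:sum}, OJC fails with probability at least $\frac16-o(1)$.
\qed

\end{document}
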